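# A Sharp Threshold for the Sum of a Monotone Floating-Point Softmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entries of the softmax function sum to 1, and raising one input raises the corresponding output and lowers the others. We ask how accurate a deterministic algorithm can be if it weakly preserves this monotonicity and keeps the exact sum of its $n$ nonnegative outputs in an interval of length $\omega u$ containing 1. The inputs and outputs are binary floating-point numbers with unit roundoff $u$ and unbounded exponent range. There is a sharp threshold at $\omega=1$. For $\omega\ge1$ we give an algorithm with absolute error at most $6u$ in every entry, for every $n$. For $\omega<1$ the least possible worst-case error tends to $1/2$ as $n\to\infty$ at fixed precision. If instead $n\to\infty$ and $nu\to0$, it is at least $(1-o(1))\,nu/(2q)$, where $q=\lfloor 1/(1-\omega)\rfloor$. This staircase is attained when $q$ is a power of 2. Away from its jump points it is attained for every $q$ on inputs whose largest softmax entry is sufficiently close to 1.

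## 1. Introduction

Classifiers and attention layers turn a vector of scores $x\in\mathbb R^n$ into probabilities by means of the softmax function

$$
g_j(x)=\frac{e^{x_j}}{\sum_{i=1}^n e^{x_i}},\qquad j=1\colon n, \tag{1.1}
$$

the gradient of log-sum-exp. Its entries sum to 1, and $g_j$ increases with $x_j$ and decreases with every other $x_i$.

Blanchard, Higham, and Higham [3] analyze four ways of evaluating (1.1) in floating-point arithmetic. For the basic formula they bound the relative error by $(n+3)u+O(u^2)$, where $u$ is the unit roundoff. As an additional test of the four algorithms, they plot the sums of the computed entries and compare them with 1. That test prompts a question: how close to 1 can the sum be kept, and does a better sum go with a better answer?

Without further requirements, the sum can be made exactly 1 by adjusting a few rounding directions. Such an adjustment can destroy monotonicity, however, so that raising the score of one class raises the computed probability of a competitor. Correct rounding is monotone, but its sum can differ from 1 by nearly $u$.

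Both properties have been studied in computer arithmetic. Barron, Gnanapragasam, and Tschannen [2] describe training instabilities that arise when the largest probability rounds to 1 while the others stay positive, and they remove them by reformulating the gradient. Mikaitis [11] shows that some multi-term adders are not monotone. Further error analysis of softmax is given in [4]. These works treat particular algorithms, and we know of no bounds for all floating-point algorithms that have both properties.

The closest results concern the apportionment of parliamentary seats, which amounts to rounding probabilities to a uniform grid [9]. Balinski and Young [1] proved, under regularity assumptions, that a related property called population monotonicity is incompatible with always rounding to an adjacent grid point. Gölz, Peters, and Procaccia [8] removed those assumptions for five states, and Varshney [14] did so for four when the number of seats may vary. Cembrano et al. [5] bound the deviations of stationary divisor methods and propose randomized methods that relax the total.

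On a uniform grid, an interval shorter than the spacing admits only one value of the sum. Floating-point arithmetic is different. An entry near 1 moves in steps of $u$, while small entries can move almost continuously, so every fraction of $u$ is a meaningful tolerance.

Let $E(n,\omega)$ be the least worst-case $\infty$-norm error of a monotone algorithm whose exact sums lie in an interval of length $\omega u$ containing 1. We prove that, at any fixed precision,

$$
E(n,\omega)\le 6u\quad(\omega\ge1),\qquad\qquad \lim_{n\to\infty}E(n,\omega)=\tfrac12\quad(\omega<1). \tag{1.2}
$$

Thus a monotone softmax can sum to 1 within $u/2$ and have error $O(u)$ for all $n$, and no smaller tolerance permits this. For fixed $\omega<1$ we also prove that

$$
E(n,\omega)\ge(1-o(1))\,\frac{nu}{2q},\qquad q=\Bigl\lfloor\frac1{1-\omega}\Bigr\rfloor, \tag{1.3}
$$

as $n\to\infty$ and $nu\to0$. The constant is exact when $q$ is a power of 2. For other $q$ we prove exactness only when $\omega>1-1/q$ and the inputs have a sufficiently dominant entry.

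Section 2 defines the problem. Section 3 presents the algorithm behind the upper bounds, and section 4 gives a lower bound for every $n$ and $u$, which completes the proof of (1.2). The staircase (1.3) is derived in section 5. Section 6 evaluates the bounds for standard formats, and section 7 draws conclusions.

Throughout, $n\ge2$, and $\mathbb F$ is the set of binary floating-point numbers with $p\ge3$ significant bits and unbounded exponent range. We write $u=2^{-p}$ and denote rounding to nearest by $\mathrm{fl}$. Every element of $\mathbb F$ that is at least $1/2$ is a multiple of $u$, and every multiple of $u$ in $[0,1]$ is in $\mathbb F$. The successor of a positive $z\in\mathbb F$ is at most $(1+2u)z$.

## 2. Monotonicity and spread

For $0<\mu\le1$ let

$$
X_\mu=\{x\in\mathbb F^n:\|g(x)\|_\infty\ge1-\mu\},
$$

so that $X_1=\mathbb F^n$. By an *algorithm* we mean any map $\widehat g:X_\mu\to\mathbb F^n$ with nonnegative entries. Its cost and internal precision are unrestricted.

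An algorithm is *monotone* if, whenever $x,x'\in X_\mu$ differ only in that $x_i'>x_i$,

$$
\widehat g_i(x')\ge\widehat g_i(x),\qquad \widehat g_j(x')\le\widehat g_j(x)\quad(j\ne i). \tag{2.1}
$$

It has *spread at most* $\omega$ if there is a closed interval $J$ of length $\omega$, containing 0, such that

$$
\frac1u\Bigl(\sum_{j=1}^n\widehat g_j(x)-1\Bigr)\in J\quad\text{for all }x\in X_\mu. \tag{2.2}
$$

The sum in (2.2) is exact. We define

$$
E_\mu(n,\omega)=\inf_{\widehat g}\ \sup_{x\in X_\mu}\|\widehat g(x)-g(x)\|_\infty,\qquad E=E_1,
$$

where the infimum is over monotone algorithms with spread at most $\omega$. Since $\|g\|_\infty\le1$, lower bounds for this absolute error also apply to the normwise relative error used in [3].

Our lower bounds use only the second inequality in (2.1), and only when $x_i$ and $x_i'$ are below the largest entry. All four algorithms of [3] have this weaker property if their elementary functions are monotone. Indeed, the shift is then unchanged, and $x_i$ affects $\widehat g_j$ only through a computed sum that is nondecreasing in $x_i$.

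Two examples set the scale. If monotonicity is not required, we can round each $g_j$ up or down to a multiple of $u$ so that the sum is 1. This gives spread 0 and error less than $u$.

At the other extreme, assign $1/2$ to each of the two largest entries of $x$ and 0 to the rest, breaking ties by index. This rule is monotone and has spread 0. Its error is at most $1/2$, because only the largest $g_j$ can exceed $1/2$. Hence

$$
E(n,\omega)\le\tfrac12. \tag{2.3}
$$

For the lower bounds we write $m=n-1$, $\gamma=1-\omega$, and

$$
S=\frac1u\sum_{j=1}^m\widehat g_j,\qquad T=\frac{1-\widehat g_n}{u}.
$$

From (2.2) and the spacing of $\mathbb F$,

$$
S-T\in J,\qquad\text{and $T$ is an integer whenever } T\le\frac1{2u}. \tag{2.4}
$$

## 3. A monotone algorithm and its error analysis

We adapt the divisor method of Webster and Sainte-Laguë [1], which scales all weights by a common multiplier and rounds to nearest. On a floating-point grid the steps have unequal sizes, so we stop at the first step that would exceed a budget.

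Let $h\le u$ be a power of 2, and let $0=z_0<z_1<\dots<z_r=1+2u$ be the elements of $\mathbb F\cap[0,1+2u]$ that are multiples of $h$. If $h$ is the smallest subnormal number of an IEEE format, these are all the numbers of that format in $[0,1+2u]$.

**Algorithm 3.1.** *Given $x\in\mathbb F^n$ and a budget $b\in\{1,\,1+u/2\}$, this algorithm approximates $g(x)$. All operations after line 1 are exact.*

1. Set $w_i=\mathrm{fl}(e^{x_i})$ and $k_i=0$ for $i=1\colon n$, and set $s=0$.
2. Let $i$ be the least index that minimizes $(z_{k_i}+z_{k_i+1})/(2w_i)$.
3. Set $\Delta=z_{k_i+1}-z_{k_i}$.
4. If $s+\Delta\le b$, set $s=s+\Delta$ and $k_i=k_i+1$, and go to line 2.
5. Return $\widehat g_j=z_{k_j}$ for $j=1\colon n$.

Call the pair $(i,k)$ a step, with size $z_{k+1}-z_k$ and priority $(z_k+z_{k+1})/(2w_i)$. The algorithm visits the steps in order of increasing priority, breaking ties by index. It accepts a step exactly when the sizes of that step and all its predecessors add up to at most $b$. Since $b<z_r$, some step is rejected, and every $\widehat g_j\le1$.

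We first check monotonicity. Raising $x_i$ cannot decrease $w_i$, so it can only move the steps of index $i$ earlier, past steps of other indices. A step of index $i$ can therefore only lose predecessors, and any other step can only gain them. This proves (2.1).

Next consider the final sum $s$. If the rejected step starts below 1 then its size is at most $u$, and otherwise $s\ge1$. In both cases

$$
b-u<s\le b. \tag{3.1}
$$

For $b=1$ this gives $1-u+h\le s\le1$, because $s$ is a multiple of $h$.

To bound the error, let $\tau$ be the priority of the rejected step. Put $\lambda=\tau\sum_iw_i$ and $\widetilde g_j=w_j/\sum_iw_i$. Accepted steps have priority at most $\tau$ and the others have priority at least $\tau$, so $\widehat g_j$ is a nearest grid point to $\tau w_j=\lambda\widetilde g_j$. Hence

$$
|\widehat g_j-\lambda\widetilde g_j|\le\max(h/2,\ u\widehat g_j). \tag{3.2}
$$

Summing over $j$ and using (3.1), we obtain

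$$
|\lambda-1|\le|s-1|+us+nh/2\le2u+nh/2. \tag{3.3}
$$

Also $|\widetilde g_j-g_j|\le 2ug_j/(1-u)$. Therefore

$$
|\widehat g_j-g_j|\le\max(h/2,\ u\widehat g_j)+(2u+nh/2)\,\widetilde g_j+\frac{2u}{1-u}\,g_j. \tag{3.4}
$$

If every $\widehat g_j\ge h/(2u)$, the terms in $h$ can be deleted from (3.2)–(3.4). In an IEEE format this condition says that the outputs are normalized numbers. Since $u\le1/8$, we have proved the following.

**Theorem 3.2** (Monotone softmax algorithm). *Algorithm 3.1 is monotone and satisfies*

$$
\|\widehat g-g\|_\infty\le\frac{11u+nh}{2}. \tag{3.5}
$$

*If every $\widehat g_j\ge h/(2u)$ then $|\widehat g_j-g_j|\le(5u+O(u^2))\,g_j$ for all $j$, uniformly in $n$. For $b=1+u/2$ the exact sum of the outputs lies in $(1-u/2,\,1+u/2]$, and so rounds to 1. For $b=1$ the spread is at most $1-h/u$.*

The loop need not be run from zero. By (3.3), only steps whose priority times $\sum_iw_i$ is within $2u+nh/2$ of 1 are in doubt. Index $j$ has at most $1+5n\widetilde g_j$ such steps if $nh\ge u$, and $O(1)$ of them otherwise. It therefore suffices to sort $O(n)$ steps. Comparing two priorities requires exact products of about $2p$ bits, and $s/h$ can be held in an integer accumulator.

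Only ratios of the weights matter, so overflow can be avoided by storing them as significand–exponent pairs, as in [6]. Because ties are broken by index, equal inputs may receive adjacent outputs.

## 4. A lower bound for spread less than one

What changes when $\omega<1$? If $\widehat g_n$ falls by $u$ in response to an increase in $x_i$, the other outputs must gain at least $\gamma u$, and monotonicity allows only $\widehat g_i$ to gain. We exploit this with one large entry and many small ones, as in the example of [8]. The choice of a minimal set below is the device that relates sensitivity to certificate size for monotone Boolean functions [12].

Let $\widehat g$ be a monotone algorithm on $\mathbb F^n$ with spread at most $\omega<1$ and worst-case error $K$. Choose $a,c\in\mathbb F$ such that

$$
\theta:=\frac{e^{a-c}}{\gamma u}<1,\qquad\text{and put}\quad \nu=\gamma mu. \tag{4.1}
$$

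Take $a'<a$ in $\mathbb F$. For $A\subseteq M=\{1,\dots,m\}$ define $x^A$ by $x_n=c$, $x_i=a$ for $i\in A$, and $x_i=a'$ for $i\in M\setminus A$. Write $S(A)$ and $T(A)$ for the values of $S$ and $T$ at $x^A$. By (2.4),

$$
t=\min\bigl(1/(2u),\ T(M)\bigr)
$$

is an integer, and it does not depend on $a'$. We will show that

$$
K\ge(1-\theta)ut. \tag{4.2}
$$

We may assume that $t\ge0$. Let $A$ be minimal under inclusion subject to $T(A)\ge t$. For each $i\in A$, (2.4) gives $T(A\setminus\{i\})\le t-1$, and then

$$
S(A)-S(A\setminus\{i\})\ge1-\omega=\gamma.
$$

No output other than $\widehat g_i$ contributes positively to this difference. Hence $\widehat g_i(x^A)\ge\gamma u$ for every $i\in A$.

Now remove one index $i$ from $A$. The outputs with indices in $A\setminus\{i\}$ cannot decrease, so

$$
\gamma(|A|-1)\le S(A\setminus\{i\})\le t-1+\omega=t-\gamma.
$$

Thus $\gamma|A|\le t$, which is also true if $A$ is empty. It follows that

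$$
1-g_n(x^A)\le|A|e^{a-c}+me^{a'-c}\le\theta ut+me^{a'-c},
$$

whereas $1-\widehat g_n(x^A)\ge ut$. Letting $a'\to-\infty$ proves (4.2).

If $t=1/(2u)$ then (4.2) reads $K\ge(1-\theta)/2$. Otherwise $t=T(M)$, and the error at $x^M$ gives

$$
K\ge\frac{\theta\nu}{1+\theta\nu}-ut.
$$

Eliminating $ut$ by means of (4.2) yields the next theorem.

**Theorem 4.1** (Lower bound). *Let $0\le\omega<1$, and let $\theta<1$ and $\nu=(1-\omega)(n-1)u$ be as in (4.1). Then*

$$
E(n,\omega)\ge\min\Bigl(\frac{1-\theta}{2},\ \ \frac{1-\theta}{2-\theta}\cdot\frac{\theta\nu}{1+\theta\nu}\Bigr). \tag{4.3}
$$

As $n\to\infty$, the right-hand side tends to $(1-\theta)/2$. Since $\theta$ can be arbitrarily small, this matches (2.3).

For a bound valid at every $n$, suppose that $\gamma\ge u$. Because $e^{1/4}<4/3$, some multiple of $1/4$ is a value of $c-a$ that gives $\theta\in[1/2,2/3]$. It can be realized in $\mathbb F$ with $a\in\{0,\frac14,\frac12,\frac34\}$ and a positive integer $c\le1+\log(2/u^2)\le1/u$. For such $\theta$ we have $\theta(1-\theta)/(2-\theta)\ge1/6$, so (4.3) is at least

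$$
\min\Bigl(\frac16,\ \frac{\nu}{6+4\nu}\Bigr)\ge\frac{\min(1,\nu)}{10}.
$$

For upper bounds we use Theorem 3.2. When $\omega\ge1$, take $b=1+u/2$ and $h\le u/n$. When $\omega<1$, take $b=1$ and let $h$ be the power of 2 in $[\gamma u,2\gamma u)$. Together these bounds locate the threshold.

**Theorem 4.2** (Threshold). *Fix the precision. If $\omega\ge1$ then $E(n,\omega)\le6u$ for all $n$. If $0\le\omega<1$ then $E(n,\omega)\to1/2$ as $n\to\infty$. If $0\le\omega\le1-u$ then, for all $n$,*

$$
\frac{\min(1,\nu)}{10}\le E(n,\omega)\le\nu+7u,\qquad \nu=(1-\omega)(n-1)u.
$$

So, as $n$ grows, no monotone algorithm with a fixed spread less than 1 improves in the worst case on the rule that gives $1/2$ to the top two entries. The factor $n$ in the bounds of [3] comes from summation, and more accurate summation reduces it. The factor $n$ here remains even if all intermediate computations are exact.

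## 5. The asymptotic constant

We now fix $\omega<1$ and seek the constant in front of $nu$. Put $q=\lfloor1/\gamma\rfloor$, so that $\gamma>1/(q+1)$.

The idea is as follows. When $g_n$ is near 1, each small output behaves almost like a function of its own input alone. By (2.4), their scaled sum $S$ avoids an arc of length $\gamma$ modulo 1. A sum of many independently varying terms can do this only if the terms have gaps of about $1/q$ on average. Monotonicity then lets us add the errors caused by these gaps.

### 5.1. Sums of sets on a circle

For a finite nonempty set $A\subset\mathbb R/\mathbb Z$, let $\operatorname{gap}(A)$ be the length of the longest open arc that misses $A$. The inequality that we need is in the spirit of Kneser's theorem [10], but it has a short direct proof.

Suppose that $A_1+\dots+A_d$ misses a closed arc $I$ of length greater than $1/(q+1)$. Put $Y_0=-I$ and $Y_k=Y_{k-1}+A_k$. Then $0\notin Y_d$, so no $Y_k$ is the whole circle. As a finite union of translates of $Y_0$, the set $Y_k$ consists of $N_k\le q$ disjoint closed arcs, separated by $N_k$ open arcs.

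Let $\ell_k$ be the length of the longest of these closed arcs. The set $Y_k$ contains the translates by $A_k$ of an arc of length $\ell_{k-1}$, so each of the open arcs has length at most $\operatorname{gap}(A_k)-\ell_{k-1}$. The lengths of all the arcs add up to 1, and hence

$$
\frac1q\le\frac1{N_k}\le\ell_k-\ell_{k-1}+\operatorname{gap}(A_k).
$$

Summing over $k$ gives the inequality.

**Lemma 5.1.** *If $A_1,\dots,A_d\subset\mathbb R/\mathbb Z$ are finite and nonempty and their sum misses a closed arc of length greater than $1/(q+1)$, then*

$$
\sum_{k=1}^d\operatorname{gap}(A_k)\ge \frac dq-1.
$$

### 5.2. Oscillation of a monotone map

Let $d\ge3$, $L\ge3$, and $m\ge d$ be integers, and let $Q=\{0,1/d,2/d,\dots,L\}$. Consider functions $\phi_1,\dots,\phi_m:Q^m\to[0,\infty)$, and put

$$
S(w)=\sum_j\phi_j(w),\qquad D(w)=S(w)-\sum_jw_j.
$$

We make four assumptions.

- (a) $\phi_j$ is nonincreasing in $w_i$ for $i\ne j$.
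- (b) $S(w')\ge S(w)-1$ whenever $w'\ge w$ componentwise.
- (c) The values of $S$ modulo 1 miss an open arc of length $\gamma$.
- (d) $|D|\le m$.

Our aim is to bound $\max D-\min D$ from below. In this subsection, the constants in $O(\cdot)$ depend only on $d$ and $\gamma$, and intervals of arguments are intersected with $Q$.

Let $w[i,t]$ denote $w$ with its $i$th entry replaced by $t$. For a given $w$, write $D_i(t)=D(w[i,t])$ and, for $s\le t$,

$$
\rho_i(s,t)=\sum_{j\ne i}\bigl(\phi_j(w[i,s])-\phi_j(w[i,t])\bigr).
$$

We call $\rho_i$ the *transfer*: it is what the other outputs lose when input $i$ rises from $s$ to $t$. It is nonnegative, additive over adjacent intervals, and independent of $w_i$. By definition,

$$
\bigl(\phi_i(w[i,t])-t\bigr)-\bigl(\phi_i(w[i,s])-s\bigr)=D_i(t)-D_i(s)+\rho_i(s,t). \tag{5.1}
$$

**Step 1: a distribution with small transfers.** Choose the $w_i$ independently. With probability $\alpha$ set $w_i=0$, and with probability $\beta$ set $w_i=L$. Otherwise call $i$ *free* and draw $w_i$ uniformly from $Q$. Then $H(\alpha,\beta)=\mathbb E D(w)$ is a polynomial, bounded in modulus by $m$ for all admissible $\alpha$ and $\beta$.

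We find a point where $H$ has a small gradient by penalization, as in Ekeland's principle [7]. Put $\delta=d^{-2}$ and minimize

$$
H(\alpha,\beta)+3m\delta^{-2}\bigl((\alpha-2\delta)^2+(\beta-2\delta)^2\bigr)
$$

over the disk of radius $\delta$ centered at $(2\delta,2\delta)$. This function is at least $2m$ on the boundary and at most $m$ at the center, so a minimizer is interior. There, $\|\nabla H\|_2\le6d^2m$. Fix these values of $\alpha,\beta\in[\delta,3\delta]$.

Let $\Sigma_0$, $\Sigma_L$, and $\Sigma_*$ denote $\sum_i\mathbb ED_i(t)$ for $t=0$, for $t=L$, and for an independent uniform $t\in Q$, respectively. Differentiating the product measure, as in Russo's formula [13], gives

$$
\frac{\partial H}{\partial\alpha}=\Sigma_0-\Sigma_*,\qquad \frac{\partial H}{\partial\beta}=\Sigma_L-\Sigma_*.
$$

The three sums are therefore within $12d^2m$ of each other. Since $m\,\mathbb ED$ is a convex combination of them,

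$$
\Sigma_L-\Sigma_0\le12d^2m,\qquad \Sigma_0-m\,\mathbb ED\le12d^2m. \tag{5.2}
$$

By (5.1) and $\phi_i\ge0$,

$$
\rho_i(0,w_i)\le\phi_i(w)-w_i+D_i(0)-D(w).
$$

Sum over $i$ and take expectations. By (d) and (5.2), the right-hand side becomes at most $m+12d^2m$. Since $w_i=L$ with probability at least $d^{-2}$, the quantities $r_i=\mathbb E\rho_i(0,L)$ satisfy

$$
\sum_ir_i\le13d^4m. \tag{5.3}
$$

The point of (5.2) and (5.3) is that they do not grow with $L$.

**Step 2: oscillation in one coordinate.** Call $i$ *active* if it is free and $1\le w_i\le L-1$. This happens with probability at least $1-6/d^2-2/L$. For active $i$ define

$$
\sigma_i=\min\Bigl(1,\ \max_{[w_i,w_i+1]}D_i-\min_{[w_i,w_i+1]}D_i\Bigr),
$$

and otherwise put $\sigma_i=0$.

Fix a set $B$ of $d$ indices. If they are all active, consider the grid of points

$$
v=w+\sum_{i\in B}t_ie_i,\qquad t_i\in\{0,1/d,\dots,1\},
$$

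where $e_i$ is the $i$th unit vector. Let $Z$ be the sum of the transfers along all edges of this grid. If some index in $B$ is not active, put $Z=0$.

Consider an edge in direction $i$ at a fixed offset from $w$. Translation by that offset preserves the probabilities of the outcomes concerned, because free coordinates are uniform. The transfers along a whole line add up to $\rho_i(0,L)$, so this edge contributes at most $r_i/(dL)$ to $\mathbb EZ$. There are $d(d+1)^{d-1}$ edges in each direction, and hence

$$
\mathbb EZ\le\frac{(d+1)^{d-1}}{L}\sum_{i\in B}r_i. \tag{5.4}
$$

On the grid, $S$ is additive to within $Z$:

$$
\Bigl|S(v)-S(w)-\sum_{i\in B}\bigl(S(w+t_ie_i)-S(w)\bigr)\Bigr|\le Z. \tag{5.5}
$$

To see this, write $Z=\sum_jZ_j$, where $Z_j$ is the total decrease of $\phi_j$ along the edges not in direction $j$. With $t_j=0$ for $j\notin B$, the contribution of $\phi_j$ to the expression in (5.5) is

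$$
\sum_{i\in B\setminus\{j\}}\bigl(\phi_j(w)-\phi_j(w+t_ie_i)\bigr)-\bigl(\phi_j(w+t_je_j)-\phi_j(v)\bigr).
$$

By (a), this is the difference of two numbers in $[0,Z_j]$, which proves (5.5).

Put $\zeta=(\gamma-1/(q+1))/3>0$. Call $B$ *good* if all its indices are active and $Z\le\zeta$. For good $B$, consider the sets

$$
A_i=\{S(w+te_i)-S(w):t=0,1/d,\dots,1\}\bmod1,\qquad i\in B.
$$

By (c) and (5.5), their sum misses an open arc of length $\gamma-2\zeta>1/(q+1)$, so Lemma 5.1 applies. The elements of $A_i$ are $t+D_i(w_i+t)-D_i(w_i)$. If $\sigma_i<1$, they are thus equally spaced points displaced by amounts in an interval of length $\sigma_i$, and so $\operatorname{gap}(A_i)\le\sigma_i+1/d$. The same bound is trivial if $\sigma_i=1$. Therefore

$$
\sum_{i\in B}\sigma_i\ge \frac dq-2\quad\text{if $B$ is good}.
$$

Now choose $B$ uniformly at random, independently of $w$. By (5.3), (5.4), and Markov's inequality, $B$ fails to be good with probability at most $6/d+O(1/L)$. Since the $\sigma_i$ are nonnegative,

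$$
\frac1m\sum_i\mathbb E\sigma_i\ge\frac1q-\frac8d-O(1/L). \tag{5.6}
$$

**Step 3: adding the oscillations.** For active $i$, let $w_i^-$ maximize $D_i$ on $[w_i-1,w_i]$, and let $w_i^+$ minimize $D_i$ on $[w_i,w_i+1]$. For the other indices put $w_i^\pm=w_i$. Since $w^-\le w\le w^+$, assumption (a) gives

$$
\phi_i(w^-)\ge\phi_i(w[i,w_i^-]),\qquad \phi_i(w^+)\le\phi_i(w[i,w_i^+]).
$$

Summing over $i$ and using (5.1), we find that

$$
D(w^-)-D(w^+)\ge\sum_{i\text{ active}}\bigl(D_i(w_i^-)-D_i(w_i^+)-\rho_i(w_i^-,w_i^+)\bigr).
$$

For $t\le L-1$ define

$$
U_i(t)=\min\Bigl(D_i(t)+1,\ \max_{[t,t+1]}D_i\Bigr).
$$

Then $D_i(w_i^-)\ge U_i(w_i-1)$ and $D_i(w_i^+)\le U_i(w_i)-\sigma_i$. Consequently

$$
\max D-\min D\ge\sum_{i\text{ active}}\bigl(\sigma_i+U_i(w_i-1)-U_i(w_i)-\rho_i(w_i-1,w_i+1)\bigr). \tag{5.7}
$$

It remains to take expectations. For each $t\in[1,L-1]$, the event that $i$ is active with $w_i=t$ has the same probability $\kappa\le1/(dL)$. Each edge of $Q$ lies in at most $2d$ of the intervals $[t-1,t+1]$. By (5.3), the transfers in (5.7) therefore have total expectation at most $2\sum_ir_i/L=O(m/L)$.

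Given the other coordinates, the terms in $U_i$ telescope, and their expectation is

$$
\kappa\Bigl(\sum_{t\in[0,1)}U_i(t)-\sum_{t\in(L-2,L-1]}U_i(t)\Bigr).
$$

Each sum has $d$ terms. By (b), $U_i(t)\ge D_i(0)-2$ in the first sum and $U_i(t)\le D_i(L)+4$ in the second. By (5.2), the total expectation of these terms is at least

$$
-\kappa d\,(\Sigma_L-\Sigma_0+6m)\ge-\frac{(12d^2+6)m}{L}.
$$

Inserting these two estimates and (5.6) into (5.7) completes the argument.

**Lemma 5.2.** *Under assumptions (a)–(d),*

$$
\max D-\min D\ge\Bigl(\frac1q-\frac8d-\frac CL\Bigr)m,
$$

*where $C$ depends only on $d$ and $\gamma$.*

### 5.3. Application to softmax

Fix $\mu$, $d$, and $L$, and let $n\to\infty$ with $nu\to0$. Let $\widehat g$ be a monotone algorithm on $X_\mu$ with spread at most $\omega$ and worst-case error $K$. In proving the lower bound we may assume that $K\le mu/2$.

Put $c=\mathrm{fl}(\log(1/u))$. For $w\in Q^m$ define $x(w)\in\mathbb F^n$ by

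$$
x_n=c,\qquad x_i=\begin{cases}\mathrm{fl}(\log w_i),&w_i>0,\\ -c,&w_i=0,\end{cases}\qquad i=1\colon m.
$$

For small $u$, each $x_i$ with $i\le m$ is less than $c$ and is a nondecreasing function of $w_i$. Uniformly in $w$, we have $e^{x_i-c}=u(w_i+o(1))$. Since $mu\to0$, it follows that

$$
1-g_n(x(w))=u\Bigl(\sum_iw_i+o(m)\Bigr). \tag{5.8}
$$

In particular, eventually $x(w)\in X_\mu$ and $\widehat g_n(x(w))\ge1/2$ for all $w$.

Take $\phi_j(w)=\widehat g_j(x(w))/u$. Assumption (a) follows from (2.1). The function $T$ is integer valued and nondecreasing in $w$, and $S-T\in J$, which gives (b) and (c). By (5.8),

$$
|D|\le K/u+1+o(m),
$$

so (d) holds eventually. Lemma 5.2 now yields

$$
\frac{2K}{u}\ge\Bigl(\frac1q-\frac8d-\frac CL-o(1)\Bigr)m.
$$

Choosing $d$ large and then $L$ large, we obtain $K\ge(1-o(1))\,nu/(2q)$.

We turn to upper bounds. If $q$ is a power of 2, apply Theorem 3.2 with $b=1$ and $h=u/q$. The spread is at most $1-1/q\le\omega$, and the error is at most $nu/(2q)+6u$.

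For general $q$, run Algorithm 3.1 with $b=1$ on the uniform grid $z_k=ku/q$, which is Webster's method itself. Call the result $v$. The arguments of section 3 show that $v$ is monotone and sums to exactly 1, with

$$
|v_j-\lambda\widetilde g_j|\le \frac{u}{2q},\qquad |\lambda-1|\le \frac{nu}{2q}.
$$

Thus $\|v-g\|_\infty\le nu/(2q)+4u$. Now round every $v_j$ downward to $\mathbb F$. This preserves monotonicity and adds at most $u$ to the error.

If $x\in X_\mu$ then some $v_k\ge1-\mu-o(1)$. Being a multiple of $u/q$, this entry loses at most $(1-1/q)u$ in the rounding. Every other entry loses at most $2uv_j$. The spread on $X_\mu$ is therefore at most $1-1/q+2\mu+o(1)$. We collect these results in our last theorem.

**Theorem 5.3** (Staircase). *Fix $\omega\in[0,1)$ and $\mu\in(0,1]$, and let $q=\lfloor1/(1-\omega)\rfloor$. As $n\to\infty$ and $nu\to0$,*

$$
E_\mu(n,\omega)\ge(1-o(1))\,\frac{nu}{2q}.
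$$

*Moreover, $E_\mu(n,\omega)=(1+o(1))\,nu/(2q)$ if either $q\in\{1,2,4,\dots\}$ or $2\mu<\omega-(1-1/q)$.*

For unrestricted inputs, $E(n,\omega)/(nu)$ therefore tends to $1/2$ for $0\le\omega<1/2$, to $1/4$ for $1/2\le\omega<2/3$, and to $1/8$ for $3/4\le\omega<4/5$. To leading order, allowing the sum to vary by $0.49u$ gains nothing over requiring it to be exactly 1, whereas allowing $0.5u$ halves the error.

## 6. Numerical illustration

Table 6.1 evaluates the bounds for $n=50{,}001$, a typical vocabulary size for a language model. The entries are values of the proved bounds; no experiments are involved.

The upper bounds are (3.5) with $h$ equal to the smallest positive number of the format. The lower bounds are (4.3) with $\omega=1/2$, $c=0$, and the stated $a$. Taking $a'=-64$ in section 4 instead of passing to the limit changes them by less than $10^{-22}$. They therefore hold within the actual exponent ranges, on inputs with at most three distinct values.

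**Table 6.1.** *Worst-case absolute error of monotone softmax algorithms for $n=50{,}001$. Upper bounds are rounded up and lower bounds are rounded down.*

| Format | $u$ | Algorithm 3.1, sum within $u/2$ of 1 | Any monotone algorithm with sum within $u/4$ of 1 | $a$ |
|---|---|---|---|---|
| bfloat16 | $2^{-8}$ | $\le2.2\times10^{-2}$ | $\ge0.41$ | $-8$ |
| fp16 | $2^{-11}$ | $\le4.2\times10^{-3}$ | $\ge0.32$ | $-9.5$ |
| fp32 | $2^{-24}$ | $\le3.3\times10^{-7}$ | $\ge2.4\times10^{-4}$ | $-18$ |
| fp64 | $2^{-53}$ | $\le6.2\times10^{-16}$ | $\ge4.7\times10^{-13}$ | $-38$ |

In both half precision formats, halving the tolerance on the sum forces an error above $0.3$ in the largest probability for some input. In single and double precision it raises the worst-case error by a factor of more than 700.

## 7. Conclusions

For a monotone softmax, a sum closer to 1 is compatible with accuracy only up to a definite point. A tolerance of $u/2$ can be met with an absolute error of at most $6u$ for every $n$. Any smaller tolerance forces a worst-case error that approaches at least $1/2$ as $n$ grows, whatever precision is used internally. In particular, a monotone algorithm whose output is always the exact softmax of some vector has spread 0, and so is subject to our lower bounds.

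A specification for a monotone softmax should therefore ask that the exact sum round to 1, which Algorithm 3.1 achieves with $b=1+u/2$. It should not ask that the exact sum equal 1.

Below the threshold, the lower bound on the asymptotic error constant is the staircase $1/(2q)$. We have not determined the constant for unrestricted inputs when $q$ is not a power of 2. The obstacle is that multiples of $u/q$ are then not all representable. The first open case is $2/3\le\omega<3/4$, where our lower and upper bounds on the constant are $1/6$ and $1/4$.
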